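# How far fractal disorder can tune the Anderson transition: a Rosenzweig–Porter model with power-law hopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** On-site disorder of fractal dimension $d$ moves the Anderson transition of the Rosenzweig–Porter model from $\gamma=2$ to $\gamma=2/d$. We determine how much of this effect survives when the hopping decays with distance. We take real Gaussian hopping of size $L^{-\gamma/2}|x-y|^{-a}$, with $0\le a<1$ and $\gamma>0$, and independent on-site energies from a $d$-regular measure, such as the Cantor measure. We prove that the transition lies at $2/d-2a$ if $2ad\le1$, and at $2(1-a)/(2d-1)$ if $2ad>1$. As $a\to1$, the shift due to fractality therefore survives in full for $d\le1/2$ and vanishes for $d>1/2$. Matching upper and lower bounds give the Shannon fractal dimension of typical eigenvectors throughout this phase diagram.

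## Introduction

The Rosenzweig–Porter (RP) model [1] has a non-ergodic extended phase between its ergodic and localized phases [2,3]. Sarkar, Ghosh and Khaymovich [4] found that fractal on-site energies enlarge this phase. From a cavity calculation and numerics they obtained

$$D=1-d\,\frac{\gamma-1}{2-d},\qquad 1<\gamma<\gamma_{AT}=2/d. \tag{1}$$

They asked whether such disorder also tunes other long-range models, beginning with power-law banded matrices [5].

Resonance counting [6,7] suggests that it always does, with the same gain $2/d-2$ in $\gamma_{AT}$. We show that for $0\le a<1$ and $d<1$ this is correct exactly when $2ad\le1$. Beyond that line, hopping to nearby sites erases the fine structure of the disorder before distant sites can resonate.

The closest rigorous results concern flat hopping. Eigenvector profiles were obtained for regular diagonal entries in [3,8], and the local law of Cipolloni, Erdős and Henheik [9] allows an arbitrary deformation. The case $a=0$ is within reach of [9]. For decaying hopping, delocalization has been studied for ultrametric and power-law band matrices without a strong fractal potential [10,11]. The localization theorems of [12,13] concern faster decay. The fractal RP model with added short-range hopping was studied in [14]. To our knowledge, the phase diagram below has not been derived before.

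## Summary of Results

On the sites $1,\dots,L$, let

$$H_{xx}=h_x,\qquad H_{xy}=\tau_{|x-y|}M_{xy}\quad(x\ne y),\qquad \tau_r=\epsilon r^{-a},\qquad \epsilon=L^{-\gamma/2}. \tag{2}$$

The $M_{xy}=M_{yx}$ are independent standard real Gaussians. As in [4], they occupy only the off-diagonal positions. The $h_x$ are independent of them and of each other. Their common law $\mu$ on $[0,1]$ is *$d$-regular*:

$$cr^d\le\mu([E-r,E+r])\le Cr^d\qquad(E\in\operatorname{supp}\mu,\ 0<r\le1).$$

Let $\psi_j$ be orthonormal eigenvectors with eigenvalues $E_j$. Draw $H$, and then a pair $(j,x)$ with probability $|\psi_j(x)|^2/L$. We write $\mathbf P,\mathbf E$ for this joint law and $\mathbb P,\mathbb E$ for the disorder alone. "Typically" means with $\mathbf P$-probability tending to one as $L\to\infty$. Both $j$ and $x$ are uniformly distributed.

**Theorem.** *Fix $0\le a<1$, $0<d\le1$ and $\gamma>0$. Put*

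$$\gamma_{ET}=\max(1-2a,0),\qquad 
\gamma_{AT}=\begin{cases}\dfrac2d-2a,&2ad\le1,\\[2mm] \dfrac{2(1-a)}{2d-1},&2ad>1,\end{cases} \tag{3}$$

$$D_*=\frac{\gamma_{AT}-\gamma}{\gamma_{AT}-\gamma_{ET}},\qquad D=\min\{1,\max(D_*,0)\}. \tag{4}$$

*(i) The ratio $-\ln|\psi_j(x)|^2/\ln L$ converges to $D$ in $\mathbf P$-probability.*

*(ii) The mean inverse participation ratio $L^{-1}\mathbb E\sum_{j,x}|\psi_j(x)|^4$ tends to $0$ for $\gamma<\gamma_{AT}$ and to $1$ for $\gamma>\gamma_{AT}$.*

*(iii) If $a\le1/2$ and $q>1$, then typically $\sum_y|\psi_j(y)|^{2q}=L^{-(q-1)D+o(1)}$.*

Since $\mathbf P(|\psi_j(x)|^2<L^{-1-u})\le L^{-u}$, the convergence in (i) also holds in mean. A typical eigenvector thus has Shannon entropy $(D+o(1))\ln L$.

The theorem has three consequences.

1. For $a\le1/2$, Eq. (1) holds with $\gamma$ replaced by $\gamma+2a$. For $a>1/2$, the fractal phase has $D=1-\gamma/\gamma_{AT}$.
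2. The gain in $\gamma_{AT}$ over uniform disorder is $2/d-2$ for $2ad\le1$, but only $4(1-a)(1-d)/(2d-1)$ for $2ad>1$.
3. The mean number of bare resonances $|h_x-h_y|<\tau_{|x-y|}$ of a site is of order $L^{1-ad-\gamma d/2}$. If $2ad>1$ and $d<1$, there is an interval of $\gamma$ in which this number diverges, yet typical eigenvectors sit on one site.

## Analytical phase-diagram calculations

For $\gamma>\gamma_{ET}$ we use a level shift $\Delta$, an effective density of states $\rho=\Delta^{d-1}$, and a level width $\Gamma$.

| Region | $\Delta$ | $\Gamma$ |
|---|---|---|
| I: $a\le1/2$ | $(\epsilon^2L^{1-2a})^{1/(2-d)}$ | $\Delta$ |
| II: $1/2<a\le1/(2d)$ | $\epsilon^{1/(1-ad)}$ | $\Delta$ |
| III: $a>1/(2d)$ | $\epsilon^2$ | $(\epsilon\rho^a)^{1/(1-a)}$ |

In each region, substitution gives $L\rho\Gamma=L^{D_*}$. In region III, $\Gamma/\Delta$ is a negative power of $L$. This separation of shift and width produces the second branch of Eq. (3).

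The theorem follows from three propositions, proved in the supplementary material. Below, $\delta>0$ is any sufficiently small constant.

**Proposition 1 (shift).** *If $\gamma>\gamma_{ET}$, then typically $|E_j-h_x|\le L^\delta\Delta$.*

By regularity, the $r$-neighbourhood of $\operatorname{supp}\mu$ is covered by $Cr^{-d}$ intervals of length $r$. Hence, for $\eta\le L^\delta\Delta$:

**(C)** Typically $E_j$ lies in one of at most $CL^\delta/(\rho\eta)$ disjoint deterministic intervals of length $\eta$.

For $\gamma\le\gamma_{ET}$, define instead $\rho=(\epsilon^2L^{1-2a})^{-1/2}$. Then $\mathbf EE_j^2=L^{-1}\mathbb E\operatorname{Tr}H^2\le C\rho^{-2}$, so (C) holds for $\eta\le1/\rho$.

**Proposition 2 (width).** *Let $\gamma>\gamma_{ET}$. Given $H$ and $x$, draw a second index $j'$ independently, with probability $|\psi_{j'}(x)|^2$. Typically,*

*(a) $|E_j-E_{j'}|\le L^\delta\Gamma$, and*

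*(b) at most $\ell=\lceil L^{D_*+3\delta}\rceil$ eigenvalues lie within $L^\delta\Gamma$ of $E_{j'}$.*

**Proposition 3 (spreading).** *Let $\gamma<\gamma_{AT}$ and $R=L^b$, with $0<b\le1$. Suppose that $\kappa(R):=\rho\epsilon R^{1-a}\ge L^{c_0}$ for some $c_0>0$. Then typically*

$$|\psi_j(x)|^2\le L^{7\delta}\,\frac{R}{L\,\kappa(R)^2}. \tag{5}$$

*If $R=L$, the bound typically holds for $\max_y|\psi_j(y)|^2$.*

*Proof of the theorem.* We first show that typically $|\psi_j(x)|^2\ge L^{-D-o(1)}$. This was noted above for $D=1$. For $\gamma>\gamma_{ET}$, condition on $H,x,j'$. When (b) holds, the probability of (a) together with $|\psi_j(x)|^2\le L^{-\delta}/\ell$ is at most $L^{-\delta}$. This gives the bound.

If $\gamma>\gamma_{AT}$, then $\ell=1$, so typically $j=j'$. The probability of $j=j'$ is the mean inverse participation ratio, which therefore tends to one.

The reverse bound is trivial for $D=0$. For $D>0$ and $a\le1/2$, we have $\kappa(L)^2=L^D$, and we take $R=L$ in Eq. (5). This completes (i) in that range, and the last sentence of Proposition 3 then gives (iii).

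For $D>0$ and $a>1/2$, the table gives $\rho\epsilon=(\rho\Gamma)^{1-a}$, so

$$\kappa(R)=(R/L^{1-D})^{1-a}.$$

Taking $b$ slightly above $1-D$ completes (i). Finally, the mean inverse participation ratio equals $\mathbf E|\psi_j(x)|^2$, which tends to zero when $D>0$. ∎

## Cantor set diagonal elements

The natural measure on the middle-thirds Cantor set is $d$-regular with $d=\ln2/\ln3$. The full gain $2/d-2\approx1.17$ found in [4] persists up to $a=\ln3/\ln4\approx0.79$. At $a=0.95$, bare resonance counting predicts $\gamma_{AT}\approx1.27$, whereas the true value is about $0.38$.

If one removes middle halves instead, then $d=1/2$, and the full gain persists for every $a<1$.

## Discussion

The threshold $2ad=1$ has a simple interpretation. The nearest site whose energy is within $u$ of $h_x$ lies at distance about $u^{-d}$. It shifts the level at $x$ by about $\epsilon^2u^{2ad-1}$. For $2ad<1$, resonant sites dominate the shift, as in the RP model. For $2ad>1$, nearby non-resonant sites dominate. Their shifts vary from site to site and smooth the disorder on the scale $\epsilon^2$.

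For $a>1/2$ we have determined the Shannon dimension, but not the higher dimensions $D_q$ in the fractal phase. We have not treated $a\ge1$, non-Gaussian hopping, or the correlated Pareto-spacing disorder of [4].

# Supplementary material

We write $X\lesssim Y$ for $X\le C(\ln L)^CY$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(L^{-n})$ for every $n$. Throughout, $z=E+i\eta$ with $L^{-C}\le\eta\le L^C$, and $G=(H-z)^{-1}$. A superscript $(A)$ means that the sites in $A$ are deleted. We abbreviate $\tau_{xy}=\tau_{|x-y|}$.

A nonnegative quadratic form $X$ in centred Gaussians satisfies $\mathbb Ee^{X/(4\mathbb EX)}\le\sqrt2$, by Jensen's inequality. Hence $X\lesssim\mathbb EX$ w.o.p.

## I. Cavity estimates and proof of Proposition 1

Let $\mathbf t_x=(H_{xy})_{y\ne x}$ and $\Sigma_x=\mathbf t_x^TG^{(x)}\mathbf t_x$. Schur's formula gives

$$G_{xx}=\frac1{h_x-z-\Sigma_x},\qquad \operatorname{Im}\Sigma_x=\eta\|G^{(x)}\mathbf t_x\|^2,$$

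$$\|Ge_x\|^2=|G_{xx}|^2\big(1+\|G^{(x)}\mathbf t_x\|^2\big).$$

Condition on $H^{(x)}$. Using $|\Sigma_x|\le\mathbf t_x^T|G^{(x)}|\mathbf t_x$ for the second bound, we have w.o.p.

$$\|G^{(x)}\mathbf t_x\|^2\lesssim\Xi_x:=\sum_{y\ne x}\tau_{xy}^2\|G^{(x)}e_y\|^2,\qquad |\Sigma_x|\lesssim\sum_{y\ne x}\tau_{xy}^2\|G^{(x)}e_y\|. \tag{S1}$$

Let $0<\theta\le1$ and $K\ge1$. We say that *condition $(\theta,K)$* holds at $z$ if the following is true for every fixed $n$, all $|A|\le n$ and all $x\notin A$. Outside an event of probability $C_nL^{-n}$ determined by $H^{(A,x)}$,

$$\mathbb P\big(|G^{(A)}_{xx}|>t\ \big|\ H^{(A,x)}\big)\le C_nKt^{-\theta}\qquad\text{for all }t>0. \tag{S2}$$

Averaging over $h_x$ shows that condition $(d,1)$ always holds. Since $\|G\|\le1/\eta$ and $n$ is arbitrary, the exceptional events are negligible in the expectations below.

The next lemma uses fractional moments as in [12], with long hops summed in $\ell^2$.

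**Lemma 1.** *Suppose that $\eta\le1$, condition $(\theta,K)$ holds, and*

$$p:=K\sum_{r=1}^L\min(\tau_r^\theta,\tau_r^2\eta^{\theta-2})\le L^{-c}.$$

*Then $\mathbb E\|G^{(x)}e_y\|^\theta\lesssim K$ and $\mathbb E\min(1,\Xi_x)\lesssim p$.*

*Proof.* If $0\le Y\le1/\eta$ has tail at most $Bt^{-\theta}$, with $B\ge1$, then $\mathbb EY^\theta\lesssim B$. Thus (S1) and (S2) give

$$\mathbb E\|Ge_x\|^\theta\lesssim K\,\mathbb E(1+\Xi_x)^{\theta/2}.$$

Put $u_y=\tau_{xy}\|G^{(x)}e_y\|$. Both $(1+\Xi_x)^{\theta/2}-1$ and $\min(1,\Xi_x)$ are at most

$$\sum_y\min(u_y^\theta,u_y^2)\le\sum_y\|G^{(x)}e_y\|^\theta\min(\tau_{xy}^\theta,\tau_{xy}^2\eta^{\theta-2}). \tag{S3}$$

The same estimates hold after deleting boundedly many sites. So $Q_n=\max_{|A|\le n,\,x\notin A}\mathbb E\|G^{(A)}e_x\|^\theta$ satisfies $Q_n\lesssim K+pQ_{n+1}$. Since $Q_n\le1/\eta$, a bounded number of iterations gives $Q_1\lesssim K$. The second claim follows from (S3). ∎

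*Proof of Proposition 1.* Put $\eta=L^\delta\Delta$. Choose $q=2,\ 1/a,\ 2d$ in regions I, II, III respectively. Then $2d\le q\le2$ and $\sum_r\tau_r^q\lesssim\Delta^{q-d}$. Hence

$$p':=\eta^d\sum_r\min\{(\tau_r/\eta)^{2d},(\tau_r/\eta)^2\}\le\eta^{d-q}\sum_r\tau_r^q\lesssim L^{-\delta d}.$$

For $(\theta,K)=(d,1)$ we have $p\le p'$, so Lemma 1 applies. By (S1), uniformly in $E$ and $x$,

$$\mathbb E\min(1,|\Sigma_x|/\eta)\lesssim\sum_y\mathbb E\|G^{(x)}e_y\|^d\min(\tau_{xy}^{2d}\eta^{-d},\tau_{xy}^2\eta^{d-2})\lesssim p'.$$

The function $\Sigma_x$ is independent of $h_x$, so we may take $E=h_x$. Schur's formula then gives, in probability,

$$\sum_j|\psi_j(x)|^2\frac{\eta^2}{(E_j-h_x)^2+\eta^2}=\eta\operatorname{Im}G_{xx}(h_x+i\eta)\to1.$$

The weight of the eigenvalues with $|E_j-h_x|>\eta$ therefore tends to zero. ∎

## II. Smoothing of the disorder

Regularization by a full Gaussian matrix is known [15]. Here the Gaussian part has zero diagonal, so the smoothing must come from the quadratic form $\Sigma_x$.

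**Lemma 2.** *In region III, condition $(1,\rho)$ holds uniformly for $|E|\le2$ and $\eta\le1$.*

*Proof.* For $d=1$ this is condition $(d,1)$. Since $a<1<2ad$, we may assume $1/2<d<1$.

**Step 1: counting large eigenvalues.** We adapt the rank-one argument of [16]. Let $X$ be a principal submatrix of $H-E'$, with $E'$ real. Let $b=\operatorname{diag}(b_y)$ be positive and deterministic. Let $N$ count the eigenvalues of $b^{1/2}X^{-1}b^{1/2}$ of modulus greater than one. We claim that

$$\mathbb P(N\ge k)\le m^k/k!,\qquad m=C\sum_yb_y^d. \tag{S4}$$

All matrices inverted here are almost surely invertible, because $\mu$ has no atoms. If $n_-$ counts negative eigenvalues, Sylvester's law of inertia gives

$$N=n_-(X-b)-n_-(X+b).$$

Change $+b_y$ to $-b_y$ one site at a time. This writes $N=\sum_y\chi_y$ with $\chi_y\in\{0,1\}$. By Schur's formula, $\chi_y=1$ requires $h_y$ to lie in an interval of length $2b_y$ determined by the other variables.

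Let $N^{(y)}$ be the same count with $y$ deleted. It is independent of $h_y$, and $N\le N^{(y)}+1$ by interlacing. Therefore

$$k\,\mathbb P(N\ge k)\le\sum_y\mathbb E\big[\chi_y\mathbf 1(N^{(y)}\ge k-1)\big]\le m\max_y\mathbb P(N^{(y)}\ge k-1).$$

Induction proves (S4).

**Step 2: the resolvent near $x$ is not small.** Fix $n,A,x$, and choose a constant $k$ with $\epsilon^{dk}\le L^{-n}$. Write $G'=G^{(A,x)}$. Let $U$ consist of the $k$ undeleted sites closest to $x$. For real $|E'|\le3$, put

$$F=w\,(H^{(A,x,U)}-E')^{-1}w,\qquad w=\operatorname{diag}(\tau_{xy}).$$

Apply (S4) with $b=w^2/t$. **Because $2ad>1$**, we have $m\le C(\epsilon^2/t)^d$ uniformly in $L$.

Taking $t=\epsilon$, fewer than $k$ eigenvalues of $F$ exceed $\epsilon$ in modulus, except with probability $CL^{-n}$. For all dyadic $t\in[\epsilon/L,\epsilon]$, w.o.p. at most $C(\epsilon^2/t)^d+\ln^2L$ of them exceed $t$. Summing over $t$ gives

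$$F=F_1+F_2,\qquad \operatorname{rank}F_1<k,\qquad\operatorname{Tr}|F_2|\lesssim\epsilon.$$

By Schur's formula,

$$G'_{UU}(E')^{-1}=H_{UU}-E'-g^TFg,\qquad g_{yu}=H_{yu}/\tau_{xy}.$$

The entries of $g$ are independent Gaussians of bounded variance, independent of $F$. So w.o.p. $\|g^TF_2g\|\le\operatorname{Tr}g^T|F_2|g\lesssim\epsilon$ and $\|H_{UU}-E'\|\le5$. The $k\times k$ matrix $g^TF_1g$ has a null vector. Thus $\|G'_{UU}(E')\|\ge1/6$, except with probability $CL^{-n}$.

By Markov's inequality, outside an event of probability $2CL^{-n}$, this bound holds on half of $[E-\eta,E+\eta]$. We now pass to complex energy. For real $v\neq0$, let $f=v^TG'_{UU}v$. The function $\operatorname{Re}\sqrt{-if}$ is positive and harmonic in the upper half-plane, and lies between $\sqrt{|f|/2}$ and $\sqrt{|f|}$. It dominates the Poisson integral of its boundary values, so

$$|f(z)|^{1/2}\ge\frac c\eta\int_{E-\eta}^{E+\eta}|f(E')|^{1/2}\,dE'.$$

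Sum this over $v=e_u+e_{u'}$, with $u,u'\in U$. These quadratic forms control the norm of $G'_{UU}$. We obtain a real unit vector $v$, determined by $H^{(A,x)}$, with $|v^TG'_{UU}(z)v|\ge c$.

**Step 3: averaging over one Gaussian direction.** Condition on $H^{(A,x)}$. Let $\xi$ be the coordinate of the standard Gaussian vector $(M_{xu})_{u\in U}$ along the direction $(v_u/\tau_{xu})_{u\in U}$. Freeze the orthogonal coordinates and the other hoppings at $x$. Then

$$1/G^{(A)}_{xx}=h_x-P(\xi),$$

where $P$ is a complex quadratic whose leading coefficient satisfies $|\lambda|\ge c\epsilon^2$. Since $\rho=\epsilon^{2d-2}$, it suffices to prove

$$\mathbb P(|h_x-P(\xi)|<r)\le Cr|\lambda|^{d-1}. \tag{S5}$$

Suppose first that $|\operatorname{Im}\lambda|\ge|\lambda|/2$. Then $|\operatorname{Im}P(\xi)|<r$ has probability at most $C\min(1,r/|\lambda|)^{1/2}\le C(r/|\lambda|)^{1-d}$. Averaging over $h_x$ supplies a further factor $Cr^d$.

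Otherwise, $\operatorname{Re}P=\lambda'(\xi-\xi_0)^2+\text{const}$, with $|\lambda'|\ge|\lambda|/2$. The density of $(\xi-\xi_0)^2$ satisfies

$$\varphi(s)\le s^{-1/2}e^{-(\sqrt s-|\xi_0|)^2/2}\qquad(s>0).$$

The density of $h_x-\operatorname{Re}P$ at any point has the form $|\lambda'|^{-1}\int\varphi(s)\,\mu(dh)$, with $s=(h-h_0)/\lambda'$.

The range $s\le1$ contributes at most $C|\lambda'|^{d-1}$, because $d>1/2$. For $l\ge1$, the range $l\le\sqrt s<l+1$ has $\mu$-mass at most $Cl|\lambda'|^d$. The factor $s^{-1/2}$ cancels $l$, and the Gaussian factors have a sum bounded uniformly in $\xi_0$. So the density is at most $C|\lambda|^{d-1}$, which proves (S5). ∎

## III. Proof of Proposition 2

Put $\eta=L^\delta\Gamma$. Integrate (S2) up to $t=1/\eta$, using condition $(d,1)$ in regions I and II and Lemma 2 in region III. For $|E|\le2$ and $|A|\le1$, outside negligible events,

$$\mathbb E\big[\,|G^{(A)}_{xx}|\ \big|\ H^{(A,x)}\big]\lesssim\rho. \tag{S6}$$

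**Part (a).** In regions I and II, apply Proposition 1 to both $j$ and $j'$, with $\delta/2$.

In region III we may assume $\eta\le\Delta$. Since $1<1/a<2$, Lemma 1 applies with $(\theta,K)=(1,\rho)$ and

$$p\le\rho\,\eta^{1-1/a}\sum_r\tau_r^{1/a}\lesssim L^{-\delta(1/a-1)}.$$

Integrating $\operatorname{Im}G_{xx}-\eta|G_{xx}|^2=\operatorname{Im}\Sigma_x\,|G_{xx}|^2$ over $E$ gives

$$\mathbf E\,\frac{(E_j-E_{j'})^2}{(E_j-E_{j'})^2+4\eta^2}=\frac1{\pi L}\sum_x\int\mathbb E\big[\operatorname{Im}\Sigma_x\,|G_{xx}|^2\big]dE. \tag{S7}$$

Let $\mathcal N$ be the $L^{2\delta'}\Delta$-neighbourhood of $\operatorname{supp}\mu$, where $0<2\delta'<\delta(1/a-1)$. The integrand is at most $\mathbb E\operatorname{Im}G_{xx}$. By Proposition 1 with $\delta'$, the complement of $\mathcal N$ therefore contributes $o(1)$.

On $\mathcal N$, use

$$\operatorname{Im}\Sigma_x\,|G_{xx}|^2\le|G_{xx}|\min(1,\|G^{(x)}\mathbf t_x\|^2).$$

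By (S1), (S6) and Lemma 1, the expectation is $\lesssim\rho p$. Since $|\mathcal N|\le CL^{2\delta'}/\rho$, both sides of (S7) tend to zero. This proves (a).

**Part (b).** Let $I$ be an interval from (C), with centre $E$. Let $N^{(x)}$ count the eigenvalues of $H^{(x)}$ in the concentric interval of length $3\eta$. If $E_{j'}\in I$ and (b) fails, interlacing gives $N^{(x)}\ge\ell$. Also,

$$\sum_{E_i\in I}|\psi_i(x)|^2\le2\eta|G_{xx}|,\qquad N^{(x)}\le4\eta\sum_y|G^{(x)}_{yy}|.$$

Apply (S6) twice, with Markov's inequality in between. The probability that $E_{j'}\in I$ and (b) fails is $\lesssim\rho\eta\cdot L\rho\eta/\ell$. Summing over $I$ gives a bound $\lesssim L^{D_*+2\delta}/\ell\le L^{-\delta}$. ∎

## IV. Proof of Proposition 3

We extract flat Gaussian matrices on nested blocks around one site. Removing each one produces a broadening, which permits removal of the next. The one-block estimate uses the random characteristics of von Soosten and Warzel [3], who also worked scale by scale in the ultrametric setting [10]. We need it for matrices with an imaginary part, so that it applies to Schur complements.

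**Lemma 3.** *Let $Y$ be a deterministic complex symmetric matrix of size at most $L$, with $\operatorname{Im}Y\le0$. Let $W$ be real symmetric, with zero diagonal and independent standard Gaussians above it. For $L^{-C}\le\sigma,\eta\le L^C$, put*

$$\mathcal G=(Y+\sigma W-i\eta)^{-1},\qquad s=\operatorname{Im}\operatorname{Tr}\mathcal G.$$

*There is a set $\Omega\subset\{\operatorname{Im}\omega>\eta/2,\ |\omega|\le L^{C'}\}$ of at most $L^{C'}$ points, not depending on $Y$, such that the following holds w.o.p., uniformly in $Y$. If $\eta s\ge L^\delta$, then some $\omega\in\Omega$ satisfies*

$$\operatorname{Im}\omega\ge\frac{\sigma^2s}2,\qquad \frac12\le\frac{\operatorname{Im}(Y-\omega)^{-1}_{yy}}{\operatorname{Im}\mathcal G_{yy}}\le2\quad\text{for all }y.$$

*Proof.* Realize $\sigma W$ as a Brownian motion $W_t$ at time $T=\sigma^2$. Put $G_t(z)=(Y+W_t-z)^{-1}$ and $S_t=\operatorname{Tr}G_t$. Since $\operatorname{Im}Y\le0$,

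$$\|G_t(z)\|\le\frac1{\operatorname{Im}z},\qquad\|G_t(z)e_y\|^2\le\frac{\operatorname{Im}G_t(z)_{yy}}{\operatorname{Im}z}. \tag{S8}$$

Let $\Omega$ be a sufficiently fine and large polynomial grid. For $\omega\in\Omega$, solve $\dot z_t=-S_t(z_t)$ with $z_0=\omega$. Stop if $\eta_t=\operatorname{Im}z_t$ reaches $\eta/2$. Along this curve, Itô's formula reads

$$dG=-G\,dW\,G+G(G-2\operatorname{diag}G)G\,dt.$$

By (S8), the process $\ln\operatorname{Im}G_t(z_t)_{yy}$ has drift of modulus at most $4/\eta_t^2$. Its quadratic variation grows at rate at most $2/\eta_t^2$.

Call $t$ *active* if $\eta\operatorname{Im}S_t(z_t)\ge L^\delta/4$. Since $\dot\eta_t=-\operatorname{Im}S_t$,

$$\int_{\text{active}}\frac{dt}{\eta_t^2}\le4\eta L^{-\delta}\int\frac{-\dot\eta_t}{\eta_t^2}\,dt\le8L^{-\delta}.$$

Apply the exponential martingale inequality to the martingale part restricted to active times. W.o.p., for all $\omega\in\Omega$ and all $y$, the logarithm changes by at most $1/10$ over any interval of active times.

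Next solve the same differential equation backwards from $z_T^*=i\eta$. The solution exists on $[0,T]$, with $\operatorname{Im}z_t^*\ge\eta$ and $|z_0^*|\le\eta+TL/\eta$. The resolvent identity and (S8) give

$$|S_t(z)-S_t(z')|\le\frac{|z-z'|}2\left(\frac{\operatorname{Im}S_t(z)}{\operatorname{Im}z}+\frac{\operatorname{Im}S_t(z')}{\operatorname{Im}z'}\right).$$

Consequently $|z_t-z_t^*|(\operatorname{Im}z_t\operatorname{Im}z_t^*)^{1/2}$ is non-increasing. Some grid trajectory therefore stays within $\eta/100$ of $z_t^*$, and is never stopped. By Harnack's inequality, its terminal values $\operatorname{Im}G_T(z_T)_{yy}$ are within $3\%$ of $\operatorname{Im}\mathcal G_{yy}$.

If $\eta s\ge L^\delta$, then $T$ is active. On the maximal active interval ending at $T$, we have $\operatorname{Im}S_t\ge s/2$. By continuity that interval is all of $[0,T]$. This proves the ratio bound, and $\operatorname{Im}\omega\ge\int_0^T\operatorname{Im}S_t\,dt\ge Ts/2$. ∎

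*Proof of Proposition 3.* Choose powers of two $R_1<\dots<R_m$ with

$$R_1\in[R,2R),\qquad R_m\in[L,2L),\qquad R_{k+1}/R_k\le L^{c_0},$$

and with $m$ bounded. At level $k$, divide the sites into consecutive blocks of length $R_k$, the last possibly shorter. Let $B_1\subset\dots\subset B_m$ be the blocks containing $x$. Put

$$\sigma_k^2=\frac{\epsilon^2R_k^{-2a}}m,\qquad s_k=\sum_{y\in B_k}\operatorname{Im}G_{yy}(z).$$

**Step 1: descending through the blocks.** We claim that, for fixed $x$ and $z$, the following implication holds w.o.p.:

$$\eta s_m\ge\tfrac12L^{2\delta},\quad \sigma_{k+1}^2s_{k+1}s_k\ge L^{2\delta}\ \ (k<m)
\quad\Longrightarrow\quad \operatorname{Im}G_{xx}\le\frac C{\sigma_1^2s_1}. \tag{S9}$$

For distinct $u,v\in B_k$ we have $\sigma_k^2\le\tau_{uv}^2/m$. We can therefore realize

$$H=H_0+\sum_{k=1}^m\sigma_kW_k$$

with independent summands, where $W_k$ is as in Lemma 3 and is supported on $B_k$.

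Apply Lemma 3 to $W_m$, conditionally on the other summands, with $Y_m=H-\sigma_mW_m-E$. It produces $\omega_m$. By Schur's formula, the $B_{m-1}$ block of $(Y_m-\omega_m)^{-1}$ has the form

$$(Y_{m-1}+\sigma_{m-1}W_{m-1}-i\operatorname{Im}\omega_m)^{-1}.$$

Here $\operatorname{Im}Y_{m-1}\le0$, because Schur complements preserve a bound $\operatorname{Im}X\le-\eta'$. For each fixed grid value of $\omega_m$, the matrix $Y_{m-1}$ is independent of $W_{m-1}$. So Lemma 3 applies again, and we continue down to $B_1$. A union bound covers the polynomially many sequences of grid values.

Each step changes the imaginary parts of the retained diagonal entries by at most a factor two. Thus $\operatorname{Im}\omega_k\ge c\sigma_k^2s_k$, and the assumptions in (S9) supply the hypothesis of Lemma 3 at every step. At the end, $\operatorname{Im}G_{xx}\le2^m/\operatorname{Im}\omega_1$. This proves (S9).

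**Step 2: typical pairs satisfy the assumptions.** Take $\eta=L^{4\delta}/(\rho L)$. Since $\gamma<\gamma_{AT}$, this is admissible in (C) for small $\delta$. By a union bound, (S9) holds simultaneously for every $x$ and for $E$ the centre of every interval in (C).

Give a pair $(I,B)$ of an interval and a level-$k$ block the weight

$$\sum_{E_i\in I}\sum_{y\in B}|\psi_i(y)|^2.$$

There are at most $CL^{1+\delta}/(\rho\eta R_k)$ such pairs. Those of weight below $L^{-2\delta}\rho\eta R_k$ have total $\mathbf P$-probability at most $CL^{-\delta}$. So typically, with $E$ the centre of the interval containing $E_j$,

$$s_k\ge\tfrac12L^{-2\delta}\rho R_k\qquad\text{for every }k.$$

It follows that $\eta s_m\ge L^{2\delta}/2$ and, for $6\delta<c_0$,

$$\sigma_{k+1}^2s_{k+1}s_k\ge cL^{-4\delta}\kappa(R_{k+1})^2\frac{R_k}{R_{k+1}}\ge cL^{c_0-4\delta}\ge L^{2\delta}.$$

Now (S9) gives

$$|\psi_j(x)|^2\le2\eta\operatorname{Im}G_{xx}\le CL^{6\delta}\frac R{L\,\kappa(R)^2},$$

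which proves Eq. (5). If $R=L$, there is only one block. The assumption in (S9) then does not depend on $x$, so the bound holds at all sites. ∎

## References

[1] N. Rosenzweig and C. E. Porter, Phys. Rev. **120**, 1698 (1960).

[2] V. E. Kravtsov, I. M. Khaymovich, E. Cuevas and M. Amini, New J. Phys. **17**, 122002 (2015).

[3] P. von Soosten and S. Warzel, Lett. Math. Phys. **109**, 905 (2019).

[4] M. Sarkar, R. Ghosh and I. M. Khaymovich, Phys. Rev. B **108**, L060203 (2023), arXiv:2305.13370.

[5] A. D. Mirlin, Y. V. Fyodorov, F.-M. Dittes, J. Quezada and T. H. Seligman, Phys. Rev. E **54**, 3221 (1996).

[6] L. S. Levitov, Phys. Rev. Lett. **64**, 547 (1990).

[7] S. Roy, S. Basu and I. M. Khaymovich, arXiv:2307.03085.

[8] L. Benigni, arXiv:1711.07103.

[9] G. Cipolloni, L. Erdős and J. Henheik, arXiv:2607.02446.

[10] P. von Soosten and S. Warzel, Ann. Henri Poincaré **20**, 2877 (2019).

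[11] J. Fan, F. Yang and J. Yin, arXiv:2604.12248.

[12] M. Aizenman and S. Molchanov, Commun. Math. Phys. **157**, 245 (1993).

[13] Y. Shi, arXiv:2004.07520; H. Jiang and Y. Shi, arXiv:2612.05335.

[14] R. Ghosh, M. Sarkar and I. M. Khaymovich, arXiv:2411.16851.

[15] M. Aizenman, R. Peled, J. Schenker, M. Shamis and S. Sodin, Commun. Contemp. Math. **19**, 1750028 (2017).

[16] J.-M. Combes, F. Germinet and A. Klein, J. Stat. Phys. **135**, 201 (2009).
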